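# A short proof of jackknife consistency for observations from a mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiboroda and Sugakova proved that the jackknife consistently estimates the asymptotic covariance matrix of a moment estimator in a mixture with varying concentrations. A short elementary proof of their theorem is given. The concentrations are treated as part of the data, so that the estimator and all its leave-one-out versions become values of one smooth function at unweighted averages. One linearization and the weak law of large numbers then suffice. The proof needs one continuous derivative instead of two, and second moments instead of moments of order greater than four.

## 1 Introduction

A finite mixture model describes a sample whose members come from several subpopulations and carry no labels. In a mixture with varying concentrations (MVC), each observation has its own known vector of mixing probabilities. Moments of a single component can then be estimated by weighted means, see [5].

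Maiboroda and Sugakova [6] adapted the jackknife to smooth functions of these means. Their main result, Theorem 3 in [6], is the consistency of the resulting estimator of the asymptotic covariance matrix (ACM). The difficulty is that deleting one observation changes the weights of all the others. Their proof bounds these changes by a rank-one inversion formula. It then uses a bound of iterated logarithm type, a bound on the largest observation, and fourth moments of the mutually dependent leave-one-out increments.

The weighted means are also least squares estimators in a heteroscedastic linear model. The closest earlier results therefore concern the jackknife in regression, see Miller [8], Hinkley [2], Shao and Wu [11] and Shao [9]. The standard approach there starts from the deletion formula in terms of residuals and leverages (cf. Section 11.3.3 in [1]). One then has to control the leverages, replace the residuals by the errors, and linearize the function of interest.

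In this paper only the linearization remains. We apply it to the whole estimator, matrix inversion included, so no deletion formula and no bounds on weights, leverages or residuals are needed. The ingredients are classical. The linearization is the argument for functions of an i.i.d. mean, which goes back to Miller [7] (see also Section 2.1 in [10]). Writing least squares estimators as functions of averaged cross-products is standard too, see e.g. [4]. Our contribution is the reduction in Lemma 1, which makes the i.i.d. argument work for MVC data. All steps of the consistency proof are carried out in full.

Section 2 fixes the model, and Section 3 states the result. Section 4 gives a consequence for regression with errors in variables. The proofs are in Section 5, followed by a summary in Section 6.

## 2 Mixtures with varying concentrations

For each $n$, let $\xi_1,\dots,\xi_n$ be independent random vectors in $\mathbb R^d$ with
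$$
\mathsf P\{\xi_j\in\cdot\}=\sum_{m=1}^M p_j^{(m)}F^{(m)}(\cdot).
$$
The component distributions $F^{(m)}$ are fixed. The probability vectors $p_j=(p_j^{(1)},\dots,p_j^{(M)})^T$ are known. Both $p_j$ and $\xi_j$ may depend on $n$. Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

Suppose that the components have finite second moments, and put
$$
\mu^{(m)}=\int x\,F^{(m)}(dx),\qquad R^{(m)}=\int xx^T F^{(m)}(dx).
$$
Fix a component $k$, and let $e_k$ be the $k$-th coordinate vector in $\mathbb R^M$. The estimator of $\mu^{(k)}$ with the minimax weights of [5] is
$$
\bar\xi=\sum_{j=1}^n a_j\xi_j,\qquad a_j=p_j^T\Gamma_n^{-1}e_k,\qquad \Gamma_n=\sum_{j=1}^n p_jp_j^T. \tag{1}
$$
As in [6], assume that the limits
$$
\lambda_{ml}=\lim_{n\to\infty}n\sum_{j=1}^n a_j^2p_j^{(m)}p_j^{(l)},\qquad m,l=1,\dots,M, \tag{2}
$$
exist. Since $\sum_l p_j^{(l)}=1$, we have
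$$
\operatorname{Cov}\xi_j=\sum_{m,l=1}^M p_j^{(m)}p_j^{(l)}\bigl(R^{(m)}-\mu^{(m)}(\mu^{(l)})^T\bigr).
$$
Hence
$$
\Sigma_n:=n\operatorname{Cov}\bar\xi=n\sum_{j=1}^n a_j^2\operatorname{Cov}\xi_j
\ \longrightarrow\
\Sigma_\infty:=\sum_{m,l=1}^M\lambda_{ml}\bigl(R^{(m)}-\mu^{(m)}(\mu^{(l)})^T\bigr). \tag{3}
$$
(In [6], too, $\Sigma_\infty$ is the limit of $n\operatorname{Cov}\bar\xi$. The explicit formula there has the component covariance in place of $R^{(m)}$. This is a misprint, as the case $M=1$ shows.)

## 3 Jackknife estimation of the ACM

Let $H:\mathbb R^d\to\mathbb R^q$ be differentiable at $\mu^{(k)}$. The parameter $\vartheta=H(\mu^{(k)})$ is estimated by $\hat\vartheta=H(\bar\xi)$, and the ACM of this estimator is
$$
V_\infty=J\Sigma_\infty J^T,\qquad J=H'(\mu^{(k)}).
$$
Deleting the $i$-th observation and recomputing the weights gives
$$
\bar\xi_{i-}=\sum_{j\ne i}\bigl(p_j^T\Gamma_{i-}^{-1}e_k\bigr)\xi_j,\qquad
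\Gamma_{i-}=\sum_{j\ne i}p_jp_j^T,\qquad
\hat\vartheta_{i-}=H(\bar\xi_{i-}).
$$
The jackknife estimator of [6] is
$$
\hat V_n=n\sum_{i=1}^n(\hat\vartheta_{i-}-\hat\vartheta)(\hat\vartheta_{i-}-\hat\vartheta)^T. \tag{4}
$$
If one of the Gram matrices is singular, define $\hat V_n$ arbitrarily. The proof will show that this does not happen for large $n$.

**Theorem 1.** *Suppose that:*

1. *$H$ is continuously differentiable near $\mu^{(k)}$.*
2. *$\int|x|^2F^{(m)}(dx)<\infty$ for every $m$.*
3. *$\Gamma_n/n$ converges to a nonsingular matrix $\Gamma_\infty$.*
4. *The limits (2) exist.*

*Then $\hat V_n\to V_\infty$ in probability.*

Theorem 3 in [6] assumes Conditions 3 and 4, two continuous derivatives of $H$, and finite moments of some order $\alpha>4$. It is therefore a special case of Theorem 1. Conditions 1–4 are exactly those under which Theorem 2 in [6] states the asymptotic normality of $\hat\vartheta$.

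The statement in [6] does not name the mode of convergence, and its proof concerns convergence in probability. The remark at the end of Section 5 shows that almost sure convergence also holds under the assumptions of [6].

## 4 Regression with errors in variables

Suppose that in the $m$-th component one observes
$$
X=x+\varepsilon_X,\qquad Y=b_0^{(m)}+b_1^{(m)}x+\varepsilon_Y,
$$
where $x,\varepsilon_X,\varepsilon_Y$ are independent and the two errors are centered with equal variances. Take $\xi=(X,Y,X^2,Y^2,XY)^T$. For $u\in\mathbb R^5$ put
$$
s=u_5-u_1u_2,\qquad \Delta=(u_4-u_2^2)-(u_3-u_1^2),\qquad
\beta=\frac{\Delta+\sqrt{\Delta^2+4s^2}}{2s}.
$$
The orthogonal regression estimator is $H(\bar\xi)$ with $H(u)=(u_2-\beta u_1,\ \beta)^T$.

Let $v$ be the variance of $x$ in the $k$-th component. At $u=\mu^{(k)}$ we have $s=b_1^{(k)}v$ and $\Delta=((b_1^{(k)})^2-1)v$. If $b_1^{(k)}v\ne0$, then $H$ is smooth near $\mu^{(k)}$ and $H(\mu^{(k)})=(b_0^{(k)},b_1^{(k)})^T$. So Theorem 1 applies.

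**Corollary 1.** *Let Conditions 3 and 4 hold, let $b_1^{(k)}v\neq0$, and let $x,\varepsilon_X,\varepsilon_Y$ have finite fourth moments in every component. Then (4) is a consistent estimator of the ACM of the orthogonal regression estimator.*

The corresponding Theorem 4 in [6] assumes twelfth moments.

## 5 Proofs

Put $\eta_j=\xi_j-\mathsf E\xi_j$. We regard a pair $(A,B)$, consisting of an $M\times M$ matrix and a $d\times M$ matrix, as a column vector in $\mathbb R^{M^2+dM}$. Define
$$
Z_j=(p_jp_j^T,\ \eta_jp_j^T),\qquad
\bar Z=\frac1n\sum_{j=1}^nZ_j,\qquad
G(A,B)=H\bigl(\mu^{(k)}+BA^{-1}e_k\bigr).
$$
The vectors $Z_j$ are independent, and by Condition 3,
$$
z_n:=\mathsf E\bar Z=(\Gamma_n/n,\ 0)\ \longrightarrow\ z_\infty:=(\Gamma_\infty,\ 0).
$$
By Conditions 1 and 3, $G$ is defined and continuously differentiable on an open neighborhood of $z_\infty$.

**Lemma 1.** *Whenever the right-hand sides are defined,*
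$$
\hat\vartheta=G(\bar Z),\qquad \hat\vartheta_{i-}=G(\bar Z-Z_i/n). \tag{5}
$$
*For large $n$, the nonrandom matrix $D_n=G'(z_n)$ satisfies*
$$
D_nZ_j=na_jJ\eta_j,\qquad j=1,\dots,n. \tag{6}
$$

*Proof.* Let $\boldsymbol\mu$ be the matrix with columns $\mu^{(1)},\dots,\mu^{(M)}$, so that $\xi_j=\boldsymbol\mu p_j+\eta_j$. Then
$$
\Bigl(\sum\xi_jp_j^T\Bigr)\Bigl(\sum p_jp_j^T\Bigr)^{-1}e_k
=\mu^{(k)}+\Bigl(\frac1n\sum\eta_jp_j^T\Bigr)\Bigl(\frac1n\sum p_jp_j^T\Bigr)^{-1}e_k,
$$
whether the sums run over all $j$ or over $j\ne i$. The left-hand side is $\bar\xi$ in the first case and $\bar\xi_{i-}$ in the second. This gives (5).

Since $G(A,0)=H(\mu^{(k)})$ does not depend on $A$, the derivative of $G$ in $A$ vanishes at $z_n$. Differentiating in $B$, we see that $D_n$ maps $(A,B)$ to $JB(\Gamma_n/n)^{-1}e_k$. By (1), this gives (6). $\square$

The second lemma is the weak law of large numbers, proved by the usual truncation. Put
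$$
S_n=\frac1n\sum_{j=1}^nZ_jZ_j^T,\qquad Q_n=\operatorname{tr}S_n=\frac1n\sum_{j=1}^n|Z_j|^2.
$$

**Lemma 2.** *We have $Q_n=O_P(1)$, and both $\bar Z-z_n$ and $S_n-\mathsf ES_n$ tend to zero in probability.*

*Proof.* Let $c=1+\max_m|\mu^{(m)}|$. Since $|p_j|\le1$, we have $|Z_j|\le1+|\eta_j|\le c+|\xi_j|$. So for all $n$, $j$ and $t\ge0$,
$$
\mathsf E\bigl[|Z_j|^2\mathbf 1\{|Z_j|>t\}\bigr]\le
\tau(t):=\sum_{m=1}^M\int_{c+|x|>t}(c+|x|)^2F^{(m)}(dx).
$$
By Condition 2, $\tau(0)<\infty$ and $\tau(t)\to0$ as $t\to\infty$. Thus $\mathsf EQ_n\le\tau(0)$ and, by independence, $\mathsf E|\bar Z-z_n|^2\le\tau(0)/n$. This proves the first two claims.

For the third, split $Z_jZ_j^T$ according to whether $|Z_j|\le t$ or $|Z_j|>t$. The parts of the first kind are independent and have norm at most $t^2$, so their centered average has mean square at most $t^4/n$. Each part of the second kind has expected norm at most $\tau(t)$. Hence
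$$
\mathsf E|S_n-\mathsf ES_n|\le t^2/\sqrt n+2\tau(t).
$$
Let $n\to\infty$ and then $t\to\infty$. $\square$

*Proof of Theorem 1.* Choose $\delta>0$ so that the closed ball of radius $\delta$ about $z_\infty$ lies in the neighborhood where $G$ is continuously differentiable. Let $L$ be the maximum of $|G'|$ on this ball. For $r\le\delta$ put
$$
\omega(r)=\sup\bigl\{|G'(z)-G'(w)|:\ |z-z_\infty|\le r,\ |w-z_\infty|\le r\bigr\}.
$$
Then $\omega(r)\to0$ as $r\to0$.

Since $|Z_i|^2\le nQ_n$, the points $z_n$, $\bar Z$ and $\bar Z-Z_i/n$, $i=1,\dots,n$, all lie within distance
$$
r_n=|z_n-z_\infty|+|\bar Z-z_n|+\sqrt{Q_n/n}
$$
of $z_\infty$. By Lemma 2, $r_n\to0$ in probability, so the event $\{r_n\le\delta\}$ has probability tending to one. On this event all the Gram matrices are invertible, and (5) gives
$$
y_i:=n(\hat\vartheta-\hat\vartheta_{i-})=\int_0^1G'(\bar Z-sZ_i/n)\,Z_i\,ds.
$$
Therefore $|y_i-D_nZ_i|\le\omega(r_n)|Z_i|$, and both $|y_i|$ and $|D_nZ_i|$ are at most $L|Z_i|$. Now use $\hat V_n=\frac1n\sum_iy_iy_i^T$ and the inequality $|yy^T-xx^T|\le|y-x|(|y|+|x|)$. On the same event we obtain
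$$
|\hat V_n-D_nS_nD_n^T|\le2L\,\omega(r_n)\,Q_n. \tag{7}
$$
Since $|D_n|\le L$ for large $n$, inequality (7) and Lemma 2 yield
$$
\hat V_n-D_n(\mathsf ES_n)D_n^T\to0\quad\text{in probability}.
$$
Finally, by (6) and (3),
$$
D_n(\mathsf ES_n)D_n^T=n\sum_{j=1}^na_j^2\,J(\operatorname{Cov}\xi_j)J^T=J\Sigma_nJ^T\to V_\infty.\qquad\square
$$

**Remark (almost sure convergence).** Suppose in addition that every $F^{(m)}$ has a finite fourth moment and that all the samples are defined on one probability space. Then $\hat V_n\to V_\infty$ almost surely, whatever the dependence between samples of different sizes.

For this supplement we use the following case of a theorem of Hu, Móricz and Taylor [3]. Let $W_{nj}$, $1\le j\le n$, be centered random variables, independent for each fixed $n$. Suppose that $\mathsf P\{|W_{nj}|>t\}\le\mathsf P\{|W|>t\}$ for all $n$, $j$ and $t>0$, where $\mathsf EW^2<\infty$. Then $\sum_n\mathsf P\{|\sum_jW_{nj}|>\epsilon n\}<\infty$ for every $\epsilon>0$.

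Each coordinate of $Z_j-\mathsf EZ_j$ and of $Z_jZ_j^T-\mathsf EZ_jZ_j^T$ is at most $\tau(0)+(c+|\xi_j|)^2$ in absolute value. So the tail condition holds with $W=\tau(0)+\sum_m(c+|\zeta_m|)^2$, where $\zeta_m$ has distribution $F^{(m)}$. By the Borel–Cantelli lemma, $\bar Z-z_n\to0$ and $S_n-\mathsf ES_n\to0$ almost surely. Then, almost surely, $Q_n=\operatorname{tr}S_n$ is bounded and $r_n\to0$. The claim follows from (7) as before.

## 6 Conclusions

Once the products $p_jp_j^T$ are counted among the data, deleting an observation shifts the argument of a fixed smooth function by $Z_i/n$. The vectors $Z_j$ have different means, but these means lie in directions along which the derivative $D_n$ vanishes. For this reason the argument for i.i.d. samples carries over to mixtures with varying concentrations. It proves the theorem of Maiboroda and Sugakova under the same conditions that they use for asymptotic normality.

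## References

1. Ding, P.: Linear Model and Extensions. arXiv:2401.00649 (2024)
2. Hinkley, D.V.: Jackknifing in unbalanced situations. Technometrics **19**(3), 285–292 (1977)
3. Hu, T.-C., Móricz, F., Taylor, R.L.: Strong laws of large numbers for arrays of rowwise independent random variables. Acta Math. Hungar. **54**(1–2), 153–162 (1989)
4. Kuchibhotla, A.K., Brown, L.D., Buja, A.: Model-free study of ordinary least squares linear regression. arXiv:1809.10538 (2018)
5. Maiboroda, R., Sugakova, O.: Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. J. Nonparametr. Stat. **24**(1), 201–215 (2012)
6. Maiboroda, R., Sugakova, O.: Jackknife covariance matrix estimation for observations from mixture. Mod. Stoch. Theory Appl. **6**(4), 495–513 (2019). arXiv:1912.07948
7. Miller, R.G.: A trustworthy jackknife. Ann. Math. Statist. **35**(4), 1594–1605 (1964)
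8. Miller, R.G.: An unbalanced jackknife. Ann. Statist. **2**(5), 880–891 (1974)
9. Shao, J.: On resampling methods for variance and bias estimation in linear models. Ann. Statist. **16**(3), 986–1008 (1988)
10. Shao, J., Tu, D.: The Jackknife and Bootstrap. Springer, New York (1995)
11. Shao, J., Wu, C.F.J.: Heteroscedasticity-robustness of jackknife variance estimators in linear models. Ann. Statist. **15**(4), 1563–1579 (1987)
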